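# A short proof of quadratic mean and almost-sure convergence for the unbounded stochastic gradient algorithm with finite-memory observations

Claude

*Autonomous unpublished manuscript*

RÉSUMÉ. — Nous donnons une démonstration courte du théorème d'Eweda et Macchi sur la convergence, en moyenne quadratique et presque sûre, d'un estimateur linéaire adaptatif à pas d'ordre $1/k$. Les observations $(a_k,X_k)$ sont stationnaires, de mémoire finie $M'$ et de covariance inversible, et le vecteur initial est borné. Il suffit alors que $E|X_k|^{8M'}$ et $E|a_kX_k|^4$ soient finis.

ABSTRACT. — We give a short proof of the theorem of Eweda and Macchi on the quadratic mean (q.m.) and almost-sure (a.s.) convergence of an adaptive linear estimator with step size of order $1/k$. The observations $(a_k,X_k)$ are stationary, with finite memory $M'$ and invertible covariance, and the initial vector is bounded. We require only that $E|X_k|^{8M'}$ and $E|a_kX_k|^4$ be finite, which is less than the original theorem asks. A crude estimate shows that the error grows at most logarithmically. This is enough to close a scalar recursion for the mean square error, and the resulting rate yields a.s. convergence.

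## I. INTRODUCTION

The subject of this note is the convergence of the stochastic gradient algorithm

$$h_{k+1}=h_k+\mu_k\,(a_k-h_k^TX_k)\,X_k^*;\qquad a_k\in\mathbb C;\quad X_k,\,h_k\in\mathbb C^N;\quad k\ge1,\tag{1}$$

to the vector $h_*$ that minimizes $E|a_k-h^TX_k|^2$, namely the solution of

$$Rh_*=E(a_kX_k^*);\qquad R\triangleq E(X_k^*X_k^T).\tag{2}$$

A superscript $T$ denotes transposition and a superscript $*$ complex conjugation. The step size is

$$\mu_k=\frac{d_1}{k+d_2};\qquad d_1>0,\quad d_2\ge0.\tag{3}$$

Eweda and Macchi [1] proved q.m. and a.s. convergence of (1) for stationary observations with finite memory and enough moments, without assuming that $h_k$ is bounded. Their proof shows that products of the random matrices $I-\mu_kX_k^*X_k^T$ contract on the average. It uses a determinant computation to bound a smallest eigenvalue from below, an expansion of the products over blocks, an estimate of a double sum of noise terms, and a subsequence argument.

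Almost-sure convergence alone is known under much weaker conditions on the dependence; see Györfi [2], Farden [3] and Kouritzin [4]. Such results do not control moments of the error. Rates of convergence in $r$-th mean were obtained by Kouritzin [5], a paper we know only through the account in [6]. Durmus et al. [7] bound the moments for unbounded Markov observations under a multiplicative drift condition, again by decomposing matrix products into blocks.

The simplest analyses we know for dependent data avoid matrix products. They write a recursion for the mean square error and replace the current iterate by a delayed one, which is nearly independent of the current observation. This is the method of Bhandari, Russo and Singal [8], who use a projection, and of Srikant and Ying [9], who do not. The closest to our argument is Mitra [10], who first bounds the iterates and then treats the dependence as a perturbation. These three papers assume bounded observations. Without that assumption the recursion does not close directly: $h_k$ and $X_k$ are dependent, so the mean square of $h_k$ does not control that of $|X_k|^2h_k$.

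Our contribution is to remove this obstacle with one rough estimate, proved without any contraction. It shows that the error, even weighted by $|X_k|^2$, grows at most like $\log k$ in $L^2$. The delay argument can afford this loss, and none of the four ingredients of [1] listed above is then needed.

Three other ideas are borrowed. The splitting of a product into interlaced independent groups comes from Lemma 2.b of [1]. The solution of the scalar recursion is a case of Chung's lemma [11]. Deducing a.s. convergence from mean square decay and slow variation is an old principle, found for instance in [12]. Everything we use from these sources is proved below.

Throughout, the sequence $(a_k,X_k)$ is strictly stationary and $R$ is invertible, with smallest eigenvalue $\lambda>0$. As in [1], the initial vector is bounded. It may be random and may depend on the observations, provided $|h_1|$ is a.s. less than a constant.

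## II. THEOREM

THEOREM. — *Under the standing assumptions above, suppose that for some integer $M'\ge1$*

$$\forall k\ge0,\quad\{(a_j,X_j):j\le k\}\ \text{ and }\ \{(a_j,X_j):j\ge k+M'\}\ \text{ are independent},\tag{A.1}$$

$$E|X_k|^{8M'}<\infty,\tag{A.2}$$

$$E|a_kX_k|^4<\infty.\tag{A.3}$$

*Then the algorithm (1), (3) converges to $h_*$ in quadratic mean and almost surely. Moreover,*

$$E|h_k-h_*|^2=O(k^{-\beta})\qquad\text{whenever}\quad0<\beta<\min(1,2\lambda d_1).\tag{4}$$

This contains the theorem of [1], whose hypotheses are (A.1) and

$$E|X_k|^{24M}<\infty,\qquad E|a_k|^{4+4/(6M-1)}<\infty,\qquad M\ge M',\quad M>N/12.$$

Indeed, (A.2) is then immediate. Since $4+\frac4{6M-1}=\frac{24M}{6M-1}$ and $\frac{6M-1}{24M}+\frac1{24M}=\frac14$, Hölder's inequality gives (A.3). The condition $M>N/12$ plays no role. The proof below covers real and complex observations together.

The order of the moment in (A.2) has to grow linearly with the memory. The Appendix, which the proof of the theorem does not use, shows that for bounded $a_k$ the smallest sufficient order is $4M'$.

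## III. PRACTICAL APPLICATIONS

We check the assumptions on the two examples of [1], for a filter $c_0,\dots,c_{L-1}$ of finite length. Let $(s_k)$ be bounded i.i.d. symbols and $(n_k)$ an i.i.d. noise independent of them, both centered and of nonzero variance. Put $y_k=\sum_lc_ls_{k-l}+n_k$.

For an equalizer, $X_k=(y_k,\dots,y_{k-N+1})^T$ and $a_k=s_{k-D}$ with $0\le D\le N+L-2$. The noise makes $R$ invertible, and (A.1) holds with $M'=N+L-1$. The theorem applies when the noise has a moment of order $8M'$.

For an echo canceller, $X_k=(s_k,\dots,s_{k-N+1})^T$ and $a_k=y_k$. Here $R$ is a positive multiple of $I$, and (A.1) holds with $M'=\max(N,L)$. A fourth moment of the noise suffices.

## IV. PROOF OF THE THEOREM

### IV.1. Notations

We write $|\cdot|$ for the Euclidean norm and the associated matrix norm, $\langle x,y\rangle\triangleq\operatorname{Re}(x^Ty^*)$, and $\|Y\|_p\triangleq(E|Y|^p)^{1/p}$. Set

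$$v_k\triangleq h_k-h_*,\qquad A_k\triangleq X_k^*X_k^T,\qquad\rho_k\triangleq|X_k|^2,\qquad z_k\triangleq a_kX_k^*-A_kh_*.$$

The matrix $A_k$ is Hermitian with eigenvalues in $[0,\rho_k]$. By (2), $EA_k=R$ and $Ez_k=0$. By (A.2) and (A.3), $\rho_k\in L^{4M'}$ and $z_k\in L^4$. The algorithm becomes

$$v_{k+1}=v_k+\mu_k(z_k-A_kv_k).\tag{5}$$

We may assume that $h_1$ is deterministic. Indeed, $v_k$ is an affine function $v_k(h_1)$ of the initial vector. If $e_1,\dots,e_N$ is the canonical basis and $h_1$ is bounded, then $|v_k(h_1)|$ is at most a constant times $|v_k(0)|+\sum_n|v_k(e_n)|$. All the conclusions therefore pass from these $N+1$ deterministic initial vectors to $h_1$.

### IV.2. Basic idea of the proof

The matrix $I-\mu_kA_k$ can lengthen a vector only when $\mu_k\rho_k$ is large, and this is rare enough that all the expansions together have a bounded moment. The noise can then move $v_k$ only by an amount of order $\sum_{j<k}\mu_j$, that is, of order $\log k$ (step 1).

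It follows that $v_k$ changes by $O(k^{-1}\log k)$ over one memory length. Up to a summable error, it can thus be treated as independent of the current observation (step 2). Finally, the increments of $|v_k|^2$ turn out to be absolutely summable (step 3).

### IV.3. Proof of the theorem

**Step 1** (LEMMA). — *There is a constant $C$ such that*

$$\|(1+\rho_k)\,v_j\|_2\le C\log(k+1),\qquad1\le j\le k.\tag{6}$$

*Proof.* If each $Y_i\ge0$ is a function of $(a_i,X_i)$ and $p\ge1$, then

$$\|Y_1\cdots Y_k\|_p\le\|Y_1\|_{pM'}\cdots\|Y_k\|_{pM'}.\tag{7}$$

To see this, group the factors according to the residue of $i$ modulo $M'$ and apply Hölder's inequality to the $M'$ groups. By (A.1), the factors within each group are mutually independent, so the norm of each group factorizes.

Let $g_i\triangleq\max(1,\mu_i\rho_i)$. The Hermitian matrix $I-\mu_iA_i$ has its eigenvalues in $[1-\mu_i\rho_i,\,1]$, so its norm is at most $g_i$. Thus

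$$|v_{i+1}|\le g_i|v_i|+\mu_i|z_i|.\tag{8}$$

Since $g_i\ge1$, this gives for $j\le k$

$$|v_j|\le g_1\cdots g_{k-1}\Big(|v_1|+\sum_{i<k}\mu_i|z_i|\Big).$$

Multiply by $1+\rho_k$, and apply the Schwarz inequality and then (7) with $p=4$. With $q=4M'$, we obtain

$$\|(1+\rho_k)v_j\|_2\le\|1+\rho_1\|_q\,\prod_{i\ge1}\|g_i\|_q\,\Big(|v_1|+\|z_1\|_4\sum_{i<k}\mu_i\Big).\tag{9}$$

The infinite product is finite, because $Eg_i^q\le1+\mu_i^qE\rho_1^q$ and $\sum\mu_i^q<\infty$. The last factor is $O(\log(k+1))$ by (3). ∎

In particular every $v_k$ is in $L^2$, and (5) and (6) give

$$\|v_{k+1}-v_k\|_2\le\mu_k\big(\|z_k\|_2+\|\rho_kv_k\|_2\big)=O(k^{-1}\log k).\tag{10}$$

**Step 2** (*q.m. convergence*). — Put $u_k\triangleq E|v_k|^2$ and $\varphi_k(v)\triangleq\langle v,\,z_k-(A_k-R)v\rangle$. Squaring (5) and taking expectations,

$$u_{k+1}=u_k-2\mu_kE\langle v_k,Rv_k\rangle+2\mu_kE\varphi_k(v_k)+\|v_{k+1}-v_k\|_2^2.\tag{11}$$

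For $k\ge M'$, let $w\triangleq v_{k-M'+1}$. This vector depends only on the observations up to time $k-M'$, so it is independent of $(a_k,X_k)$. As $z_k$ and $A_k-R$ are centered, $E\varphi_k(w)=0$. As $A_k-R$ is Hermitian, it follows that

$$E\varphi_k(v_k)=E\big[\varphi_k(v_k)-\varphi_k(w)\big]=E\big\langle v_k-w,\ z_k-(A_k-R)(v_k+w)\big\rangle.$$

The first argument is a sum of $M'-1$ increments, so its $L^2$ norm is $O(k^{-1}\log k)$ by (10). The second has $L^2$ norm $O(\log k)$, by (6) and $|A_k-R|\le\rho_k+|R|$. Hence $E\varphi_k(v_k)=O(k^{-1}\log^2k)$. Inserting this and (10) in (11), we get

$$u_{k+1}\le(1-2\lambda\mu_k)\,u_k+O(k^{-2}\log^2k).\tag{12}$$

Take $\beta$ as in (4). Since $\beta<2\lambda d_1$, we have $(1+1/k)^\beta(1-2\lambda\mu_k)\le1$ for large $k$, and then

$$(k+1)^\beta u_{k+1}\le k^\beta u_k+O(k^{\beta-2}\log^2k).$$

The last term is summable since $\beta<1$. So $k^\beta u_k$ is bounded, which is (4).

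**Step 3** (*a.s. convergence*). — By the Schwarz inequality, (10) and (4),

$$E\,\big|\,|v_{k+1}|^2-|v_k|^2\big|\le\|v_{k+1}-v_k\|_2\,\big(\|v_{k+1}\|_2+\|v_k\|_2\big)=O(k^{-1-\beta/2}\log k).$$

This is summable. Hence the series $\sum_k(|v_{k+1}|^2-|v_k|^2)$ converges absolutely a.s., and $|v_k|^2$ has an a.s. limit. By Fatou's lemma and (4), the limit is zero.

*End of the proof.*

## V. CONCLUSION

For stationary observations with finite memory, invertible covariance and the moments (A.2), (A.3), both modes of convergence of the algorithm (1), (3) with bounded initial vector follow from the logarithmic bound (6). Finite memory is used twice: to factorize a product of scalars in step 1, and to center one term in step 2. The invertibility of $R$ enters the estimates only in passing from (11) to (12).

## APPENDIX

*(The order of the moments)*

PROPOSITION. — (i) *The theorem remains true if (A.2) and (A.3) are replaced by*

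$$E|X_k|^{4M'}<\infty,\qquad E|a_kX_k|^{2M'}<\infty.$$

(ii) *For each $M'\ge1$ there is a stationary sequence satisfying (A.1), with $N=1$, $R>0$, $a_k=0$ and $E|X_k|^p<\infty$ for all $0<p<4M'$, such that the algorithm (1), (3) started at $h_1=1$ has $E|h_k-h_*|^2=\infty$ for all $k>M'$.*

*Proof of* (i). Now $\rho_k$ and $z_k$ belong to $L^q$ with $q=2M'\ge2$. Steps 2 and 3 need only (6) and the square integrability of $\rho_k$ and $z_k$, so it suffices to prove (6). By (8), for $j\le k$,

$$|v_j|\le|v_1|\,g_1\cdots g_{k-1}+\sum_{i<k}\mu_i|z_i|\,g_{i+1}\cdots g_{k-1}.$$

After multiplication by $1+\rho_k$, each term on the right has at most one random factor for each time index. Applying (7) with $p=2$ to each term gives (9), with the new value of $q$ and with $\|z_1\|_q$ in place of $\|z_1\|_4$. The infinite product is still finite because $q\ge2$.

*Proof of* (ii). Let $\xi_1,\xi_2,\dots$ be i.i.d. with $P(\xi_i>t)=t^{-2M'}$ for $t\ge1$, and put

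$$X_k=(\xi_k+\dots+\xi_{k+M'-1})^{1/2}.$$

This sequence is stationary, satisfies (A.1), and has the stated moments. Here $h_*=0$ and $h_k=\prod_{j<k}(1-\mu_jX_j^2)$.

The variable $\xi_{M'}$ appears in $X_1,\dots,X_{M'}$ and in no other $X_j$. Let $k>M'$ and condition on all the other $\xi_i$. Then $h_k$ is a polynomial of degree $M'$ in $\xi_{M'}$, whose leading coefficient is a.s. nonzero because each $X_j$ has a continuous law. Since $E\xi_{M'}^{2M'}=\infty$, the conditional second moment of $h_k$ is a.s. infinite. ∎
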